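# Fixed-time Stability of an Open Set of Plants under One Bounded Static Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether exact convergence by a deadline can survive an unstructured error in the drift of a plant. For every controllable pair $(A_0,B)$ and every deadline $T$, we construct a bounded, continuous, time-invariant and memoryless feedback. It renders the origin of $\dot x=Ax+Bu+\psi$ stable, and steers a ball of initial states to the origin within time $T$. This holds for every constant $A$ close enough to $A_0$ and every continuous $\psi=O(\|x\|^{1+\alpha})$, where $\alpha>0$ is given. The matrix $B$ must be known, but no matching or triangularity condition is imposed. For linear plants the radius of the ball is proportional to the input bound, which is the best possible order. In contrast, arbitrarily small linear perturbations destabilize the standard homogeneous controller for the triple integrator.

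## I. Introduction

Finite-time stability [3] and fixed-time stability (FxTS) [2] are often credited with better robustness than exponential stability. Garg and Panagou [1] made this quantitative. They added a positive linear term to the FxTS Lyapunov inequality, and used it both to estimate the domain of attraction under input constraints and to absorb vanishing disturbances. Their robustness result needs quadratic bounds on the Lyapunov function. For a linear plant, these bounds force full actuation (Remark 1).

For underactuated plants a basic question remains. A linear stabilizing feedback also stabilizes all nearby plants. Can one static feedback bring all nearby plants exactly to the origin by a deadline?

The static designs known to us use the exact drift, or require the uncertainty to be matched, triangular, or dominated in a weighted homogeneous sense [2], [4]–[6]. An error as simple as $\dot x_1=x_2-\varepsilon x_3$ is in none of these classes, and it destabilizes the controller of [4] (Proposition 1). A related fragility is known for driftless systems [11]. Time-varying gains give prescribed-time convergence for plants in normal form [7] and, under input bounds, for known linear plants [8]. They also give simultaneous asymptotic stabilization of finite and some countable families [10]. These controllers need an external clock. See [9] for a recent review.

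We answer the question affirmatively, on a ball and with known input matrix, for every controllable nominal plant in every dimension (Theorem 1). To our knowledge this is new even for the triple integrator. The feedback builds a clock out of the plant itself. Two states oscillate rapidly, and their amplitude runs down through a list of instructions that move the remaining states. The main difficulty is to start this clock from every initial state by a continuous law. The construction borrows ideas from vibrational control [12], averaging [13], and Wilson's plugs [14]. It is an existence proof, and its constants are far from practical.

## II. Mathematical Preliminaries

**Notations:** We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for the maximum norm, and $\lfloor a\rceil^\beta=|a|^\beta\operatorname{sgn}a$. Distances are taken in the maximum norm. A point is *$\gamma$-deep* in $S$ if the closed $\gamma$-ball about it lies in $S$. The closed nonnegative orthant, in any dimension, is $\mathcal O$. We write $a\lesssim b$ for $a\le Cb$, $a\asymp b$ for $a\lesssim b\lesssim a$, and $a\ll b$ for $a=o(b)$. Limits refer to approaching the origin, and all estimates are uniform over the admissible plants.

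Consider
$$\dot x=Ax+Bu+\psi(t,x),\qquad \|\psi(t,x)\|\le c_\psi\|x\|^{1+\alpha}\ \text{ for }\|x\|\le1, \tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $\psi$ continuous. As in [1], the origin is *FxTS on $D$ with time $T$* if it is Lyapunov stable and every solution starting in $D$ vanishes for $t\ge T$.

**Remark 1.** Corollary 1 of [1] assumes $V\gtrsim\|x\|^2$, $\|\nabla V\|\lesssim\|x\|$ and $\dot V\le-aV^p$ with $p<1$. Suppose $\operatorname{rank}B<n$, and minimize $V$ over $x_0+\operatorname{im}B$ for a small $x_0\notin\operatorname{im}B$. At the minimizer $\nabla V\cdot B=0$, so $|\dot V|\lesssim\|x\|^2$ along $\dot x=Ax+Bu$. Hence no feedback meets these assumptions.

## III. Main Results

**Theorem 1.** *Let $(A_0,B)$ be controllable, $T>0$, and $\alpha,\delta\in(0,1)$. There exist $\varepsilon>0$ and a continuous $\varphi:\mathbb R^n\to\mathbb R^m$, smooth off the origin, with $\|\varphi(x)\|\le\min\{1,C\|x\|^{1-\delta}\}$, such that the following holds. For every $c_\psi$ there is $r_0>0$ such that, if $A$ is constant and $\|A-A_0\|\le\varepsilon$, every solution of (1) with $u=\varphi(x)$ and $\|x(0)\|\le r_0$ satisfies*
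$$\|x(t)\|\le\|x(0)\|^{1-\delta}\quad(t\ge0),\qquad x(t)=0\quad(t\ge T).$$

We construct $\varphi$, establish six lemmas, and then prove the theorem.

**Normal form:** By Heymann's lemma we may assume $m=1$. All controllable single-input pairs of dimension $n$ are equivalent under linear feedback and a linear change of state [15]. We may therefore choose the nominal plant. Assume for now that $d:=n-2\ge1$.

Let $M\in\mathbb R^{d\times d}$ have $M_{ii}=-i$, $M_{ij}=\kappa$ for $j<i$ and for $j=i+1$, and zeros elsewhere. Let $P$ have ones on the diagonal, $-\kappa^2$ above it, and zeros below. Put $A_*=PMP^{-1}$ and $b_*=Pe_d$. The off-diagonal entries of $A_*$ are $\kappa^2(j-i)+O(\kappa^3)$ for $j>i+1$, and $\kappa+O(\kappa^2)$ otherwise. Fix a small $\kappa>0$, so that these entries are positive and the column sums are below $-1/2$. The nominal plant, with $x=(y,p,q)$, is
$$\dot y=A_*y+b_*p,\qquad\dot p=q,\qquad\dot q=u.$$

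For each perturbed plant there are $\vartheta=1+O(\varepsilon)$ and linear functions $v=q+O(\varepsilon)(|y|+|p|)$ and $Y=y+O(\varepsilon)p$ such that
$$\dot Y=\bar AY+\bar bp+O(|\psi|),\qquad\dot p=\vartheta v+O(|\psi|),\qquad\dot v=u+O(|x|).$$
Here $(\bar A,\bar b)=(A_*,b_*)+O(\varepsilon)$. Plant-dependent quantities such as $v$ and $Y$ are used only in the analysis.

Identify $\mathbb R^i$ with the first $i$ coordinates of $\mathbb R^d$. Define $b_i\in\mathbb R^i$, with $i$-th entry $1$, by
$$b_d=\bar b/\bar b_d,\qquad \bar Ab_{i+1}\in a_ib_i+\operatorname{span}(b_{i+1},\dots,b_d).$$
Nominally $b_i=Pe_i$ and $a_i=\kappa$. So for small $\varepsilon$ we have $a_i\asymp1$, and the first $i-1$ entries of $b_i$ lie in $[-2\kappa^2,-\kappa^2/2]$.

For $Z\in\mathbb R^d$ with entries $Z_l$, write $Z=\sum z_ib_i$, $Z^i=\sum_{l\le i}z_lb_l$ and $V(Z)=\sum Z_l$. Then $V(b_i)\ge1/2$, and
$$Z\in\mathcal O\ \Longrightarrow\ 0\le z_i\lesssim z_l\ \ (l\le i),\qquad|Z|\asymp z_1\asymp V(Z). \tag{2}$$
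A *truncation at level $j$* is a map $z\mapsto(z_1,\dots,z_{j-1},\lambda z_j,0,\dots,0)$ with $\lambda\in[0,1]$. Truncations preserve the condition $Z\in\mathcal O$.

Let $-\mu<0$ be the Perron eigenvalue of $A_*$. Let $\zeta$ and $y_*$ be its positive left and right eigenvectors, with $\zeta(y_*)=1$. Since $\zeta P$ is the left Perron vector of $M$, we have $\zeta(b_*)>0$. Let $N(y)$ be an adapted Euclidean norm of $y-\zeta(y)y_*$, so that $\dot N\le-\mu'N$ along $\dot y=A_*y$ for some $\mu'>\mu$. Put
$$\mathcal C_a=\{\zeta\le ac_0N\},\qquad U=5c_0N-\zeta,$$
where $c_0>0$ is so small that $\zeta(b_*)>8c_0N(b_*)$ and $\mathcal C_4\cap\mathcal O=\{0\}$. For small $\varepsilon$, the flow $\dot Z=\bar AZ+o(|Z|)$ has three properties.

- **(F1)** In a conic neighborhood of $\mathcal O$, $\dot V\le-V/4$. There, $\min_lZ_l/V$ increases at a rate $\gtrsim1$ whenever it is close to zero.
- **(F2)** On $\mathcal C_4$, $U\asymp|Z|$ and $\dot U\le-\mu U/2$. Motion along $+\bar b$ also decreases $U$.
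- **(F3)** Outside $\mathcal C_1$, the ratio $\varrho=N/\zeta$ obeys $\dot\varrho\le-(\mu'-\mu)\varrho+O(\varepsilon)$. On $\mathcal C_4\setminus\mathcal C_1$, motion along $+\bar b$ also decreases $\varrho$.

**The clock:** Let $\nu=\min\{\alpha,\delta\}/200$ and $\beta=(1-2\nu)/(1+2\nu)$. Near the origin, $|\psi|\le|x|^{1+10\nu}$. The feedback has the form
$$u=-\lfloor p\rceil^\beta-\lfloor q\rceil^{1-\nu}+w(x). \tag{3}$$
Define $s\ge0$ by $s^2=v^2+(1+2\nu)|p|^{1+\beta}/\vartheta$, so that $|p|\lesssim s^{1+2\nu}$. Fix a small $\delta_0>0$, and then take $\varepsilon$ small compared with $\delta_0$.

**Lemma 1.** *There are functions $H=O(s^{1+4\nu})$, $\Psi\asymp s^{4\nu}$ and $h=s+O(s^{1+\nu})$ of $(p,v)$ such that $Z:=Y-\bar bH$ satisfies*
$$\dot Z=\bar AZ+\bar b\Psi w+O(s^{1+4\nu}+|x|^{2\nu}|Z|). \tag{4}$$
*If $x\ne0$ and $h\ge\delta_0\|Z\|$, then*
$$\dot h=(v/s+o(1))\,w-\Lambda,\qquad\Lambda\asymp s^{1-\nu}, \tag{5}$$
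*and, while $w=0$, the point $(p,v)$ circles the origin with period $\asymp s^{2\nu}$.*

The proof is in the Appendix. We call $h$ the *clock*, and call a state *quiet* if $h\le\delta_0\|Z\|$. By (4) and (5), a quiet state remains quiet while $w=0$.

**Instructions:** *Epoch $k$* is the clock range $[2^{-k-1},2^{-k}]$. Only sufficiently large $k$ are used. With $K=20d$, define the following numbers, suppressing their dependence on $k$:
$$L=2^{k\nu/K^{d+3}},\qquad\omega=2^{-k(1+4\nu)},\qquad\rho=2^{-k(1+3\nu)}L^{-K^{d+1}},\qquad R_i=\rho L^{K^i},$$
$$\gamma_i=\rho L^{-K^{i+2}/2},\qquad T_i=L^{3(d-i)+4}R_i/R_{i+1},\qquad\Delta_i=LR_{i+1}T_{i+1}.$$
The coordinate $z_i$ will be moved at speed at most $O(R_{i+1})$, with accuracy $\gamma_i$, in time $T_i$. Comparing exponents gives
$$\omega\ll\gamma_d\ll\Delta_{d-1}\ll\gamma_{d-1}\ll\dots\ll\gamma_1\ll\Delta_0\ll\rho/L,\qquad T_i\ll L^{-K}.$$

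A *level-$i$ instruction* is a pair $(S,\sigma)$ with $S\subset\mathbb R^i$ and $\sigma=\pm1$. Its purpose is to move $Z^i$ along $\sigma b_i$ until it leaves $S$. The *reset pair* of level $i$ is $(S_-,-1)$ followed by $(S_+,+1)$, where
$$S_\sigma=\{y\in\mathbb R^i:|y|\le LR_i,\ \sigma y_i<0\}.$$

For $i<d$, a level-$i$ instruction $(S,\sigma)$ is *expanded* into $n_i=\lceil L^2R_iR_{i+2}/R_{i+1}^2\rceil$ identical *cycles*. A cycle consists of the level-$(i+1)$ instruction $(S',\sigma)$, called a *lift*, followed by the reset pair of level $i+1$. Here
$$S'=\{(y',a):y'\in S,\ |a|\le\gamma_i/2\}\cup\{(y',a):|y'|\le R_{i+1},\ \gamma_i/4\le\sigma a\le R_{i+1}\},$$
with $\mathcal O$ removed if $\sigma=+1$.

The *main part* of an epoch is the reset pair of level 1, expanded repeatedly until all its instructions have level $d$. It is followed by one more level-$d$ instruction, the *push*
$$\big(\mathcal C_3\cap\{L^2R_d\le|y|\le L^3R_d\},\,+1\big).$$
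The set of every instruction with sign $+1$ is disjoint from $\mathcal O$. An epoch has at most $L^{2K^{i+1}}$ instructions of level $i$, and $L^{2K^{i+1}}\gamma_i\ll\rho/L$.

Divide the epoch into equal intervals $I$, and assign the level-$d$ instructions to them from top to bottom. Then $|I|\gg2^{-k(1+\nu)}$. The *kick* belonging to $(S,\sigma)$ is
$$\sigma\|x\|^{1-100\nu}\,\chi_S(y)\,\chi(p/\omega)\,\chi_I(\sigma q).$$
All cutoffs are continuous with values in $[0,1]$:

- $\chi_S(y)=\min\{1,2\operatorname{dist}(y,\mathbb R^d\setminus S)/\gamma_d\}$;
- $\chi$ equals 1 on $[-1,1]$ and is supported in $[-2,2]$;
- $\chi_I$ equals 1 on the middle third of $I$ and is supported in its middle half.

**Launchers:** To start the clock we add, for each $k$ divisible by 4, two *launchers* of the form
$$\sigma\|x\|^{1-100\nu}\,\chi_c(y)\,\chi\Big(\frac{W(y)-\sigma p-\ell}{\ell^{1+20\nu}}\Big)\,\chi\Big(\frac p{\ell^{1+\nu}}\Big)\,\chi_k(\sigma q).$$
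Here $\chi_k$ equals 1 on $[-\ell,3\cdot2^{-k}]$ and is supported in $[-2\ell,4\cdot2^{-k}]$. The cutoff $\chi_c$ is constant on rays. With $\eta=L^{-1/8}$, the data are:

| Type | $\sigma$ | $W$ | $\ell$ | $\chi_c=1$ on | $\chi_c$ supported in |
|---|---|---|---|---|---|
| main | $-1$ | $V$ | $R_1$ | $\min_l y_l\ge2\eta V$ | $\min_l y_l\ge\eta V$ |
| auxiliary | $+1$ | $U$ | $L^{5/2}R_d$ | $\mathcal C_2$ | $\mathcal C_3$ |

Let $w$ be the sum of all kicks and launchers. The sum is locally finite off the origin and $|w|\lesssim\|x\|^{1-100\nu}$, so (3) is continuous.

A launcher is *hit* when the state lies in its closed support. At such a time,
$$|y-Z|\ll\ell/L,\qquad|W(Z)-\ell|\ll\ell/L,\qquad h\le(4+o(1))2^{-k}. \tag{6}$$
A *run* is a time interval whose interior contains no hit and no quiet state.

**Execution of the instructions:** A level-$d$ instruction is executed while $h$ lies in its interval. A lower-level instruction is executed while its expansion is. Put $u_d=\bar b_d\Psi w$, and $u_i=a_iz_{i+1}$ for $i<d$. While $|Z|\lesssim R_{d+1}$, equation (4) gives
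$$\dot z_i=u_i+O(|Z^i|+\omega). \tag{7}$$
For larger $|Z|$ no kick acts, and the error in (4) is $o(|Z|)$. Since $\bar A$ is Hurwitz, we also have the following bound.

- **(F4)** If $D\gtrsim s^{1+4\nu}$ on a time interval, and $w$ acts there only when $|Z|\lesssim D$, then $|Z|$ stays $\lesssim$ the larger of $D$ and its initial value.

Call level $i$ *faithful* if, for each level-$i$ instruction $(S,\sigma)$ and each subinterval $J$ of its execution:

- **(a)** $-\gamma_i\le\sigma\int_Ju_i\le\gamma_i+CR_{i+1}|J|$;
- **(b)** $|\int_Ju_i|\le\gamma_i$ if $\operatorname{dist}(Z^i,S)\ge\gamma_i$ on $J$;
- **(c)** if the instruction is executed in full, $Z^i$ is not $\gamma_i$-deep in $S$ throughout.

**Lemma 2.** *(i) Even when hits occur, the clock cannot cross the interval of a level-$d$ instruction $(S,\sigma)$ downward while $Z$ stays $\gamma_d$-deep in $S$.*

*(ii) In a run, the instructions are executed in order, level $d$ is faithful, and each level-$i$ instruction lasts at most $T_i$. A run starting in epoch $k$ lasts $O(L^{-K})$.*

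*Proof.* When $|p|\le2\omega$ and $|y|\lesssim R_{d+1}$, we have $y=Z+O(\omega)$, $h=|q|+O(s^{1+\nu})$ and $|v|/s=1+o(1)$. So a kick acts only while $h$ is well inside its own interval, and it raises the clock.

(i) Here $|Z|\le L^3R_d$. Hence a launcher can likewise act only while $p$ crosses zero with $v/s$ close to the launcher's sign, and it raises the clock too. Consider the last downward passage of $h$ through the middle ninth of $I$. By (5) it takes time $\gtrsim|I|s^{\nu-1}\gg s^{2\nu}$. It therefore contains a crossing of the strip $|p|\le\omega$ with $\sigma q$ in the middle third of $I$.

The crossing lasts $\gtrsim\omega/s$, and $\chi_S=1$ during it. Since $s^{1-100\nu}\omega/s\gg s$, the kick drives $\sigma q$ to the top of the middle third. This takes $h$ above the middle ninth, a contradiction.

(ii) The clock decreases near the endpoints of the intervals, which gives the order. Property (b) holds because no kick acts, and (c) follows from (i). During one instruction, $w$ has sign $\sigma$ and $\dot h=(1+o(1))|w|-\Lambda$. Integrating, and using $\Psi\asymp s^{4\nu}$, we get
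$$cR_{d+1}|J|-C\omega\le\sigma\int_Ju_d\le CR_{d+1}|J|+C\omega.$$
This proves (a).

Now let $J$ extend from the first to the last moment at which the kick acts. By (F4), $|Z|\lesssim L^3R_d$ on $J$, so (7) gives $|J|\lesssim L^3R_d/R_{d+1}$. The rest of the instruction takes $O(s^\nu)$, so the total is at most $T_d$. The other durations follow from $3n_iT_{i+1}\le T_i$. Summing a geometric series over the epochs bounds the length of the run. ∎

**Lemma 3.** *Let $0\le i<d$. Consider a run within the main part of an epoch, starting at $t_0$, in which level $i+1$ is faithful and $|Z^{i+1}|\lesssim L^{3/4}R_{i+1}$. Then each complete reset pair of level $i+1$ leaves $|z_{i+1}|\lesssim\Delta_i$. If $i\ge1$, then also $|z_{i+1}|\lesssim R_{i+1}+|z_{i+1}(t_0)|$, and level $i$ is faithful.*

*Proof.* During one level-$(i+1)$ instruction, the error term in (7) contributes $o(\Delta_i)$. By (a) and (b), up to $O(\Delta_i)$, the instruction moves $z_{i+1}$ only in its own direction and only while $Z^{i+1}$ is near its set. By (c), the first reset reaches $z_{i+1}\le\gamma_{i+1}$, and the second reaches $z_{i+1}\ge-\gamma_{i+1}$. Neither overshoots zero by more than $O(\Delta_i)$. A lift stops at $|z_{i+1}|=R_{i+1}+O(\Delta_i)$ at the latest. This gives both bounds on $z_{i+1}$.

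Every cycle after the first two of the run starts with $|z_{i+1}|\lesssim\Delta_i$. In such a cycle of $(S,\sigma)$,
$$-C\Delta_i\le\sigma z_{i+1}\le2R_{i+1}.$$
Any single cycle contributes $O(\Delta_i)$ to $\int|u_i|$. This proves (a) at level $i$.

Suppose $\operatorname{dist}(Z^i,S)\ge\gamma_i$. Then $\operatorname{dist}(Z^{i+1},S')\ge\gamma_i/8$ as long as $|z_{i+1}|\le\gamma_i/8$. So $|z_{i+1}|\lesssim\Delta_i$ on $J$, apart from at most four cycles. This proves (b).

Suppose $Z^i$ is $\gamma_i$-deep in $S$ throughout a full execution. Then $Z^{i+1}=Z^i+z_{i+1}b_{i+1}$ is $\gamma_{i+1}$-deep in $S'$ whenever
$$-\gamma_i/8\le\sigma z_{i+1}\le R_{i+1}/2.$$
The removal of $\mathcal O$ for $\sigma=+1$ does not affect this. Indeed, some entry of $Z^i$ is then below $-\gamma_i$, and the first $i$ entries of $b_{i+1}$ are negative.

By (c) at level $i+1$, every lift after the first two reaches $\sigma z_{i+1}=R_{i+1}/2$. By (a), it spends time $\gtrsim R_{i+1}/R_{i+2}$ above $R_{i+1}/4$. The negative contribution of its cycle is $O(\Delta_iT_{i+1})\ll R_{i+1}^2/R_{i+2}$. Therefore
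$$\sigma\int u_i\gtrsim n_iR_{i+1}^2/R_{i+2}\ge L^2R_i.$$
By (7), this contradicts $S\subset\{|y|\le LR_i\}$. So (c) holds. ∎

A continuous feedback cannot avoid starting the clock, on some trajectories, in the middle of an epoch. The next lemma shows that this does no harm.

**Lemma 4.** *Consider a run on $[t_0,t_1]$ within the main part of an epoch. Let $r\ge|z(t_0)|$ and $E=(r+\rho)L^{-1/2}$.*

*(i) Suppose that on a subinterval $|Z^i|\lesssim r+\rho$, and $Z^i$ stays at distance at least $\gamma_i$ from the sets of all level-$i$ instructions of sign $\sigma$ executed there. Then $\sigma z_i$ increases there by at most $O(E)$.*

*(ii) We have $|z_1|\lesssim r+\rho$ throughout. If the main part ends at $t_1$, then $z(t_1)$ is within $O(E)$ of a truncation of $z(t_0)$ at some level $j$, and $|z_i(t_1)|\le\rho/L$ for $i>j$.*

*(iii) If the entire main part is executed and $r\le L^{3/4}R_1$, then $|z(t_1)|\le\rho/L$.*

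*Proof.* If $|z(t_0)|\ge L^2R_d$, no kick acts and the claims hold with $j=d$. Otherwise (7) applies, by (F4).

Let $j_0$ be the largest level with $r>L^{1/2}R_{j_0}$, or $j_0=1$ if there is none. Work on the maximal initial interval on which $|Z^i|\le L^{3/4}R_i$ for all $i>j_0$. There, Lemmas 2 and 3 show that levels $d,\dots,j_0$ are faithful, and that $|z_i|\lesssim L^{1/2}R_i$ for $i>j_0$.

For $i\ge j_0$, claim (i) follows by summation over instructions. Each contributes at most $\gamma_i$, by (b) if its sign is $\sigma$ and by (a) otherwise. These contributions and the error in (7) total $O(E)$.

The lifts of level $j_0$, if there are any, have sets inside $\{|y_{j_0}|\le E\}$. So (i) gives
$$z_{j_0}(t)\in[0,1]\,z_{j_0}(t_0)+O(E) \tag{8}$$
as long as $|Z^{j_0}|\lesssim r+\rho$. Meanwhile, by (7), the lower coordinates have speed $O(r+\rho)$ and move by $O(E)$. By continuity all these bounds persist on $[t_0,t_1]$. This also proves (i) for $i<j_0$, and the bound on $z_1$.

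For the rest of (ii), let $j$ be the largest level such that $j=j_0$ or no level-$j$ lift meets $[t_0,t_1]$. The argument for (8) applies at level $j$. For each $i>j$, the final reset pair of level $i$ is complete and ends at $t_1$. Hence $|z_i(t_1)|\lesssim\Delta_{i-1}\ll\rho/L$.

In case (iii) we have $j=1$, and Lemma 3 applies to the level-1 reset pair as well. ∎

**Starting the clock:** We call a hit on launcher $k$ *full* if it raises the clock above $2^{-k+1}$ within time $O(\ell^{20\nu})$.

**Lemma 5.** *Suppose the state is nonzero and quiet, and no launcher is being hit. Suppose that until the next hit, $Z$ stays in $\mathcal C_1$, or stays in $\{\min_lZ_l\ge3\eta V\}$ with $\eta$ belonging to the next main launcher. Then the next hit occurs within time $O(1)$, and it is full.*

*Proof.* Until that hit $w=0$, so $|v|\lesssim\delta_0|Z|$ and $|p|\lesssim|Z|^{1+2\nu}$. By (F1) or (F2), $W(Z)$ decays exponentially. Successive levels $\ell$ have bounded ratios. So the next slab $|G-\ell|\le2\ell^{1+20\nu}$, where $G=W(y)-\sigma p$, is entered from above within time $O(1)$.

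Near the slab, as long as $\sigma v\ge-C\delta_0\ell$, we have $-\dot G\asymp\ell+|v|$. The crossing therefore takes time $O(\ell^{20\nu})$ and changes $y$ and $p$ by $O(\ell^{1+20\nu})$. In particular, their cutoffs remain equal to 1.

Since $2^{-k}\le\ell^{1-4\nu}$, the terms of $\dot v$ other than $w$ are $O(\ell^{1-5\nu})$. They change $v$ by $o(\ell)$. Also $\sigma w\ge0$, so the lower bound on $\sigma v$ persists.

Suppose $\sigma q$ stayed below $3\cdot2^{-k}$. Then the force would be $\gtrsim\ell^{1-100\nu}$ for a time $\gtrsim\ell^{24\nu}$. It would change $\sigma q$ by $\gtrsim\ell^{1-76\nu}\gg2^{-k}$, a contradiction. ∎

**Lemma 6.** *After a hit on main launcher $k$, the solution satisfies $|x|\lesssim2^{-k}$ and reaches the origin within time $O(1)$.*

*Proof.* Let $t_0$ be the time of the hit. The symbols $\ell$, $\eta$ and $L_k$ refer to this launcher. Other parameters refer to the current epoch.

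*Step 1: captured solutions.* Call the solution *captured* if $|z|\le\rho$ at the start of an epoch. During that epoch, $|z_1|\lesssim\rho$ by Lemma 4, and $|Z|\lesssim LR_d$ by (F4). So the push is inactive.

By (2) and (6), a main launcher could be hit only if its level were $O(\rho)$. An auxiliary launcher could be hit only if its level were $O(LR_d)$. In both cases the bound on $h$ in (6) fails. Thus no hit occurs, and by Lemma 4(iii) the solution is captured at the next epoch too. By Lemma 2 it reaches the origin within time $O(L^{-K})$.

*Step 2: leaving the launcher.* While $\min_lZ_l\ge\eta\ell/2$ and $V(Z)\asymp\ell$, no force of sign $+1$ acts. Hence $\dot V\le-V/4$ and $|\dot Z|\lesssim-\dot V$. For a small constant $c_1>0$ there is therefore a time $t_1=t_0+O(\eta)$ such that
$$V(Z(t_1))=(1-c_1\eta)\ell,\qquad\min_lZ_l\ge\eta\ell/2\ \text{ on }[t_0,t_1].$$
Consider the maximal run starting at $t_1$. It may be trivial.

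*Step 3: the state between epochs.* Define the *defect* as the distance from $Z$ to $\mathcal O$ in $z$-coordinates, divided by $z_1$. We claim that at $t_1$, and at the start of each later epoch of the run, one of the following holds:

- **(A)** $z_1\gtrsim R_1$ and the defect is $O(L_k^{-1/2})$;
- **(B)** $|z|\le L^{3/4}R_1$.

At $t_1$, (A) holds. Case (B) leads to capture one epoch later, unless a hit intervenes. In case (A), apply Lemma 4(ii) with $r=|z|\asymp z_1$.

If $j\ge2$, the relative change of $z_1$ and the increase of the defect are $O(L^{-1/2})$. This is because truncations are nonexpansive and preserve $\mathcal O$. These errors are summable over the epochs.

If $j=1$, the other coordinates end below $\rho/L$. Then either (B) holds next, or $|z_1|\gtrsim L^{3/4}R_1$. In the latter case $z_1>0$. Indeed, by (8) a negative value would require $r\gtrsim L^{5/4}R_1$. But then $z_1$ starts far from both level-1 sets, and it hardly moves by Lemma 4(i). So (A) holds, with defect below $1/L$.

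In both cases the push is inactive. This proves the claim.

The same argument shows that $\sum V(b_i)|z_i|$, sampled between epochs, gains only $O(\ell L_k^{-1/2})$ in total. Moreover, if $|Z|\ge L^2R_d$ at some time, then by (F4) no kick has acted during the run in that epoch. So $Z$ is still as in (A). It follows that no auxiliary launcher is hit. It also follows that a nonzero quiet state ending the run satisfies (A) and $V\le(1-c_1\eta/2)\ell$.

*Step 4: no main launcher $k'\le k$ is hit.* Put $\theta=\ell L_k^{-1/4}$. We use Lemma 4(i) with $r\asymp\ell$. Its errors, summed over the run, are $o(\theta)$. Also $\theta\ll\eta\ell$.

Fix a time $t$ in the run. Let $i$ be the least level such that $z_i\le\theta$ somewhere on $[t_1,t]$, with $i=d+1$ if there is none. We claim that $z_l\le z_l(t_1)+\theta$ on $[t_1,t]$ for all $l<i$.

As long as this holds, $z_1,\dots,z_{i-1}$ are $O(\ell)$, so $z_1,\dots,z_{i-2}$ move by $o(\theta)$. The first $i-2$ entries of $Z^{i-1}$ are then at least those of $Z(t_1)$ minus $O(\theta)$. Its last entry exceeds $\theta$. Thus $Z^{i-1}$ is $\theta$-deep in $\mathcal O$, away from all sets of sign $+1$. By Lemma 4(i), $z_{i-1}$ gains only $o(\theta)$. The claim follows by continuity.

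If $i\le d$, then $Z^i$ is $(\theta/2)$-deep in $\mathcal O$ whenever $z_i\in[\theta,2\theta]$. So $z_i$ cannot cross this interval upward, and $z_i(t)\le2\theta$.

Now suppose $Z(t)\in\mathcal O$. By (2), $z_l(t)\lesssim\theta$ for $l\ge i$. Hence
$$V(Z(t))\le V(Z(t_1))+O(\theta)\le(1-c_1\eta/2)\ell.$$
By (6), this excludes a hit on any main launcher $k'\le k$.

*Step 5: conclusion.* By Steps 2–4, Lemma 2 and (F1), one of three things happens within time $O(\eta)$ of $t_0$:

1. the origin is reached;
2. a main launcher $k'>k$ is hit;
3. the state is quiet, no launcher is being hit, and $\min_lZ_l\ge3\eta V$.

In the second case we repeat the argument. The numbers $\eta$ are summable over $k$, so an infinite repetition reaches the origin in time $o(1)$.

In the third case, (F1) and Lemma 5 give a full hit on a main launcher $k'>k$ within time $O(1)$. Apply Steps 2–4 to that hit. Until the new time $t_1$, $Z$ is $\gamma_d$-deep in the level-$d$ set $S_-$ of epoch $k'-1$. By Lemma 2(i), the clock is still above $2^{-k'}$ at $t_1$. By (6), launchers $k'+4,k'+8,\dots$ cannot be hit before epoch $k'$ ends.

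Thus epoch $k'$ is executed in full, starting from $|z|\lesssim R_1$. By Lemma 4(iii) the solution is then captured.

Throughout, $h\lesssim2^{-k}$ by (6) and Lemma 2, and $|Z|\lesssim2^{-k}$ by (F4). ∎

*Proof of Theorem 1.* Let $n\ge3$, and let $x(0)\ne0$ be small. By Lemma 2, within time $o(1)$ the solution reaches the origin, hits a launcher, or becomes quiet. Until then $|x|\lesssim|x(0)|$, by (F4). A main hit is handled by Lemma 6. It remains to follow a solution from a nonzero quiet state, or from an auxiliary hit, up to its first main hit.

On this part of the solution, with the parameters of the current epoch,
$$|Z|\gtrsim L^2R_d. \tag{9}$$
Indeed, (9) holds at quiet states, at auxiliary hits, and whenever the kick of a push acts. Between such times the solution is in a run, which lasts $o(1)$. While (9) holds, no kick of a main part acts. So $|Z|$ changes by a factor $1+o(1)$ between those times, whereas $L^2R_d$ can only decrease.

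Consequently $\dot Z=\bar AZ+\bar b\Psi w+o(|Z|)$, where $w\ge0$ acts only when $Z\in\mathcal C_4$. By (F2) and (F3), $|Z|\lesssim|x(0)|$. There are two cases.

*Case 1: $Z$ leaves $\mathcal C_1$.* By (F3), within time $O(1)$ it enters and stays in a narrow cone about $y_*$, inside the interior of $\mathcal O$. The state then becomes quiet within time $o(1)$. By Lemma 5, a main hit follows within time $O(1)$, if none has occurred earlier.

*Case 2: $Z$ stays in $\mathcal C_1$.* Then $\dot U\le-\mu U/2$. By (6), hits on auxiliary launcher $k$ cease within time $1/L$ of the first one. Within time $O(1/L)$, the solution therefore reaches the origin, hits a later auxiliary launcher, or is quiet with no hit. These times are summable over $k$. In the last event, Lemma 5 gives a full hit, say on launcher $k'$, within time $O(1)$.

After that hit the state is never quiet again before reaching the origin. To see this, note that $|Z|\lesssim L^{5/2}R_d$ in epoch $k'$. By Lemma 2(i), the clock can cross the push interval only after $|Z|\le2L^2R_d$ has held. Since $U$ decreases, $|Z|\lesssim L^2R_d$ in the next epoch. By induction this bound holds in all later epochs, so $|Z|\ll h$. Thus the $O(1)$ wait occurs at most once.

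The argument of Case 2 bounds the time spent in $\mathcal C_1$ in Case 1 as well. So every solution reaches the origin within a time $T_0$ that depends only on $n$, $\alpha$ and $\delta$.

Every launcher that is hit has $\ell\lesssim|x(0)|$ and $2^{-k}\le\ell^{1-4\nu}$. Hence $|x(t)|\lesssim|x(0)|^{1-4\nu}$ until the origin is reached. This estimate is uniform in the initial time, so no solution can leave the origin. Shrinking $r_0$ absorbs the constant.

For $n=2$, use (3) with $w=0$. Lemma 1, without $Z$, gives $\dot h\le-ch^{1-\nu}$. For $n=1$, use $u=-\lfloor x\rceil^{1-\nu}$.

To obtain the deadline $T$, apply the construction to $(T/T_0)(A_0,B)$ and rescale time. Finally, approximate the feedback within $\|x\|^2$ by one that is smooth off the origin, and cut it off outside a small ball. The approximation error only increases $c_\psi$. ∎

**Robustness perspective:** Theorem 1 does not follow from the robustness of the usual homogeneous design. The next result covers the finite-time stabilizer of [4] for the triple integrator.

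**Proposition 1.** *Let $k_i>0$, $0<a_1<a_2\le a_3\le1$, and $u=-\sum_{i=1}^3k_i\lfloor x_i\rceil^{a_i}$. For every $\varepsilon>0$, the origin of*
$$\dot x_1=x_2-\varepsilon x_3,\qquad\dot x_2=x_3,\qquad\dot x_3=u$$
*is unstable.*

*Proof.* Let $\xi=x_1+\varepsilon x_2$ and $g_\pm=\pm x_1-\xi/2$. In the wedge $\{g_+\le0,\ g_-\le0\}$ we have $\dot\xi=x_2\ge\xi/(2\varepsilon)$.

If $g_\pm=\dot g_\pm=0$ for one choice of sign, then $\|x\|\asymp\xi$ and $\ddot g_\pm=\varepsilon k_1(\xi/2)^{a_1}(1+o(1))$. This is positive for $0<\xi\le\xi_1$, with $\xi_1$ small. So in this range, a solution inside the wedge can meet a face only transversally.

Fix $0<\xi_0<\xi_1$. Choose a segment in $\{\xi=\xi_0\}$ joining the two faces, with $x_3$ chosen so that $\dot g_\pm>0$ at the respective ends. On a compact time interval, the solutions starting on this segment form a connected set, by the Kneser–Hukuhara theorem.

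Suppose they all left the wedge before $\xi$ reached $\xi_1$. They would do so within a common time. The face of first contact would then split them into two nonempty open sets, which is impossible. (This is Ważewski's argument; see [16].) Hence solutions starting arbitrarily near the origin reach $\xi=\xi_1$. ∎

## IV. Control Synthesis under Input Constraints

We now impose $\|u\|\le u_{\max}$, as in [1]. Take $\varphi$ and $\varepsilon$ from Theorem 1 with $\alpha=\delta=1/2$, and set
$$u(x)=u_{\max}\,\varphi(x/u_{\max}). \tag{10}$$
This feedback satisfies the constraint everywhere.

**Corollary 1.** *Let $(A_0,B)$ be controllable and $T>0$.*

*(i) There is $r_0>0$ such that, for every $u_{\max}>0$ and every $A$ with $\|A-A_0\|\le\varepsilon$, the feedback (10) renders $\dot x=Ax+Bu$ FxTS on $\{\|x\|\le r_0u_{\max}\}$ with time $T$. No admissible input reaches the origin by time $T$ from a state with $\|x\|>Te^{\|A\|T}\|B\|u_{\max}$.*

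*(ii) Let $f$ be $C^2$ and $g$ locally Lipschitz, with $f(0)=0$, $g(0)=B$ and $\|Df(0)-A_0\|\le\varepsilon$. There is $r_1>0$, depending on $f$ and $g$, such that for every $u_{\max}\in(0,1]$, the feedback (10) renders $\dot x=f(x)+g(x)u$ FxTS on $\{\|x\|\le r_1u_{\max}\}$ with time $T$.*

*Proof.* The variable $\xi=x/u_{\max}$ satisfies (1) with input $\varphi(\xi)$. In case (i) the remainder is zero. In case (ii) it is $O(u_{\max}\|\xi\|^{3/2})$ on the unit ball. Apply Theorem 1. The upper bound in (i) follows from $x(0)=-\int_0^Te^{-At}Bu\,dt$. ∎

Garg and Panagou [1] observed numerically that more control authority enlarges the domain of fixed-time convergence. For linear plants, Corollary 1 shows that every bounded domain can be served with any prescribed deadline, once $u_{\max}$ is large enough. The margin $\varepsilon$ against model error does not depend on the domain.

## V. Conclusion

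For every controllable pair $(A_0,B)$, one bounded continuous static feedback achieves FxTS on a ball for all nearby drifts, with no structure imposed on the error.

The result has several limits. The input matrix at the origin must be known, and the linear part of the error must be constant. The margin $\varepsilon$ depends on the deadline. We do not prove global FxTS, or that the settling time tends to zero with the initial state. Nor do we show that the closed loop satisfies the Lyapunov inequality of [1]. Whether these limits can be removed, and whether a practical feedback with the same robustness exists, are left open.

## Appendix: Proof of Lemma 1

The undamped oscillator $\dot p=\vartheta v$, $\dot v=-\lfloor p\rceil^\beta$ conserves $s$. Let $(p_0(\phi),v_0(\phi))$ be its periodic solution with $s=1$. It changes sign after half a period. The map
$$(s,\phi)\mapsto(s^{1+2\nu}p_0(\phi),\,sv_0(\phi))$$
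has Jacobian $-\vartheta s^{2\nu}$, so it gives $C^1$ coordinates on the punctured plane. In these coordinates, differentiation along the undamped motion is $\mathcal L=s^{-2\nu}\partial_\phi$.

Say that $G$ has *degree $a$* if $G=s^a\hat G(\phi)$. If $G$ is $C^1$, then $|\partial_vG|\lesssim s^{a-1}$ and $|\partial_pG|\lesssim s^{a-1-2\nu}$. A continuous function of degree $a$ with zero mean in $\phi$ equals $\mathcal LG$ for some $C^1$ function $G$ of degree $a+2\nu$.

Put $H_1=-c\int_0^v(s^2-t^2)^{2\nu}dt$. Since $(s^2-v^2)^{2\nu}$ is a constant multiple of $|p|^{1-\beta}$, a suitable $c>0$ gives $\mathcal LH_1=p$. The function $H_1$ is $C^1$ of degree $1+4\nu$, and
$$\Psi_1:=-\partial_vH_1=c(s^2-v^2)^{2\nu}+4c\nu v\int_0^v(s^2-t^2)^{2\nu-1}dt$$
is continuous, even, and positive off the origin. So $\Psi_1\asymp s^{4\nu}$.

The function $-\Psi_1\lfloor v\rceil^{1-\nu}$ is odd, and hence has zero mean. It equals $\mathcal LH_2$ for some $H_2$ of degree $1+5\nu$. Set $H=H_1+H_2$ and $\Psi=-\partial_vH\asymp s^{4\nu}$.

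With $Z=Y-\bar bH$, we have $|x|\asymp s+|Z|$ and $|q-v|\lesssim\varepsilon(|Z|+s^{1+2\nu})$. Therefore
$$\dot v=-\lfloor p\rceil^\beta-\lfloor v\rceil^{1-\nu}+w+e,\qquad|e|\lesssim|x|+(\varepsilon|Z|)^{1-\nu}.$$
Along the closed loop, every $C^1$ function $G(p,v)$ satisfies
$$\dot G=\mathcal LG+\partial_vG\,(w-\lfloor v\rceil^{1-\nu}+e)+O(|\partial_pG||\psi|). \tag{11}$$
For $G=H$, the term $\mathcal LH_2$ cancels the damping term of $H_1$. This leaves
$$\dot H=p-\Psi w+O\big(s^{1+4\nu}+s^{4\nu}|e|+s^{2\nu}|\psi|\big).$$
Considering $|Z|\ge s^2$ and $|Z|<s^2$ separately gives $s^{4\nu}|Z|^{1-\nu}\le s^{2\nu}|Z|+s^2$. Substituting into $\dot Z=\dot Y-\bar b\dot H$ proves (4).

Next, write $-|v|^{2-\nu}/s=-c_*s^{1-\nu}+\mathcal LG_1$, where $c_*>0$ is the mean of $|v_0|^{2-\nu}$ and $G_1$ has degree $1+\nu$. Put $h=s-G_1$. If $h\ge\delta_0\|Z\|$, then $|Z|\lesssim s/\delta_0$, and (11) gives
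$$\dot h=(v/s+O(s^\nu))\,w-s^{1-\nu}\big(c_*+O((\varepsilon/\delta_0)^{1-\nu})+o(1)\big).$$
This is (5). In the same region, with $w=0$, applying (11) to $\phi$ gives $\dot\phi=s^{-2\nu}+O(s^{-\nu})$. This proves the statement about the period. ∎
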